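# The volume of symmetry breaking polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** The symretope of a permutation group $\Gamma$ is the convex hull of the lexicographically maximal representatives of the orbits of binary vectors. We ask how much of the unit cube it occupies. A fundamental domain occupies the fraction $1/|\Gamma|$. We prove that the symretope occupies at least $|\Gamma|^{-O(\log\log|\Gamma|)}$, for every group and every order of the variables, independently of the dimension. The order of the exponent is best possible. For the cyclic group in its standard order, the volume is $n^{-(1+o(1))\ln\ln n}$. For the full orbitope with $q$ columns and at least $\log_2 q$ rows, it is $(q!)^{-(1/2+o(1))\log_2 q}$. Minimal cover inequalities achieve the first of these asymptotics, whereas in the second case they leave a volume of $(q!)^{-1-o(1)}$.

**Mathematics Subject Classification** 90C09 · 90C57 · 52A38 · 52B12

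## 1 Introduction

Symmetries of a binary program are often removed by inequalities that discard all but one solution of each orbit. Such inequalities also cut off fractional points, and formulations that keep the same binary vectors can differ greatly in this respect.

More precisely, let $\Gamma$ be a subgroup of the symmetric group $\mathcal S_n$, acting on the coordinates $[n]:=\{1,\dots,n\}$. We call a binary vector a *leader* if it is lexicographically maximal in its orbit. Hojny and Pfetsch [10] introduced the *symretope* $\mathrm S(\Gamma)$, the convex hull of all leaders. It is the tightest convex formulation of the lexicographic rule, but linear optimization over it is $\mathcal{NP}$-hard if $\Gamma$ is given by generators. In contrast, fundamental domains can be described by a few simple inequalities that make no use of integrality, and they reduce the volume of the cube to exactly $1/|\Gamma|$.

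This raises the question of this paper: *how much more of the cube can be cut off by exploiting that the variables are binary?* One might expect the gain to grow with the dimension, since symretopes can have exponentially many facets even if $|\Gamma|=2$. Our main result is that the gain is bounded in terms of the group order alone. There is an absolute constant $\kappa$ such that
$$
|\Gamma|^{-\kappa\ln\ln(3|\Gamma|)}\;\le\;\operatorname{vol}\mathrm S(\Gamma)\;\le\;|\Gamma|^{-1}
$$
for all $n$ and all $\Gamma\le\mathcal S_n$. The lower bound limits every system of linear inequalities that is valid for the leaders, regardless of its size and its coefficients.

The paper is organized as follows. In Sect. 2, we introduce the relaxations to be compared and characterize equality in the upper bound. The lower bound is proved in Sect. 3. In Sect. 4, we show that its doubly logarithmic factor is necessary for all transitive groups of polynomial order, and we determine the leading constant for cyclic groups and full orbitopes. These two families behave differently with respect to the cover formulation of [10]. It captures the leading term of the logarithmic volume for cyclic groups, but not for orbitopes.

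*Literature overview.* Fundamental domains were proposed for symmetry handling by Friedman [8]. Liberti and Ostrowski [15] and Salvagnin [18] derived inequalities $x_i\ge x_j$ from stabilizer chains, and Verschae et al. [20] studied the fundamental domain they define. Orbitopes are due to Kaibel and Pfetsch [12], and Kaibel and Loos [11] described the case of two columns completely. For the computational complexity of complete symmetry breaking, see Anders et al. [1].

Comparing formulations by volume goes back to Lee and Morris [13]; see Lee et al. [14] for a survey. The symretopes of symmetric groups and of wreath products of two symmetric groups are order polytopes [10], so their volumes follow from Stanley [19]. For general groups, we know of no earlier lower bound beyond $1/n!$, which holds because symretopes are full-dimensional lattice polytopes. The closest geometric work concerns volumes of random 0/1-polytopes, see Dyer et al. [5], and convex versions of the Sauer–Shelah lemma, see Vershynin [21] and Rudelson and Vershynin [17]. The latter provide large coordinate projections, whereas we have to control all coordinates. Standard techniques are credited where they are used.

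## 2 Symretopes and their relaxations

In this section, we fix notation and state the main theorem. We identify a subset of $[n]$ with its characteristic vector. For $\gamma\in\mathcal S_n$, let $x\circ\gamma:=(x_{\gamma(1)},\dots,x_{\gamma(n)})$. The lexicographic order is denoted by $\succeq$, and $\bar c:=(2^{n-1},\dots,2,1)^\top$.

**Definition 1** For $\Gamma\le\mathcal S_n$, let
$$
\begin{aligned}
\mathcal L&:=\{x\in\{0,1\}^n: x\succeq x\circ\gamma\ \ \forall\gamma\in\Gamma\}, \qquad \mathrm S(\Gamma):=\operatorname{conv}\mathcal L,\\
\mathrm{FD}(\Gamma)&:=\{y\in[0,1]^n:\bar c^\top y\ge \bar c^\top(y\circ\gamma)\ \ \forall\gamma\in\Gamma\}.
\end{aligned}
$$
A pair $(A,B)$ of disjoint subsets of $[n]$ is *forbidden for* $\gamma$ if no binary $x\succeq x\circ\gamma$ is $0$ on $A$ and $1$ on $B$. The *cover relaxation* $\mathrm{MC}(\Gamma)$ consists of all $y\in[0,1]^n$ with
$$
\sum_{i\in A}y_i+\sum_{i\in B}(1-y_i)\ge1 \tag{1}
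$$
whenever $(A,B)$ is forbidden for some $\gamma\in\Gamma$.

After complementing variables, the condition $x\succeq x\circ\gamma$ is a knapsack constraint, and its minimal covers correspond to the inclusion-minimal forbidden pairs. Thus $\mathrm{MC}(\Gamma)$ is the LP relaxation of the IP-formulation in [10, Sect. 3.2]. Both $\mathrm{FD}(\Gamma)$ and $\mathrm{MC}(\Gamma)$ contain $\mathrm S(\Gamma)$.

**Proposition 2** *We have $\operatorname{vol}\mathrm S(\Gamma)\le\operatorname{vol}\mathrm{FD}(\Gamma)=1/|\Gamma|$. Equality holds if and only if $\Gamma$ is generated by transpositions.*

*Proof* The $|\Gamma|$ images of $\mathrm{FD}(\Gamma)$ cover the cube. Since $\bar c$ has distinct entries, any two of them meet inside a hyperplane. This proves the first statement.

If equality holds, then $\mathrm S(\Gamma)=\mathrm{FD}(\Gamma)$. By [10, Prop. 11], the inequality $\bar c^\top y\ge\bar c^\top(y\circ\gamma)$ can define a facet of $\mathrm S(\Gamma)$ only if $\gamma$ is a transposition. Hence $\mathrm{FD}(\Lambda)\subseteq\mathrm S(\Gamma)$, where $\Lambda$ is generated by the transpositions in $\Gamma$. Comparing volumes gives $\Lambda=\Gamma$.

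Conversely, a group generated by transpositions is the direct product of the symmetric groups on its orbits. Its leaders are the binary vectors that are non-increasing on each orbit. So $\mathrm S(\Gamma)$ is a product of simplices, and an orbit of length $k$ contributes the factor $1/k!$. □

**Theorem 3** *There is a constant $\kappa$ such that $\operatorname{vol}\mathrm S(\Gamma)\ge|\Gamma|^{-\kappa\ln\ln(3|\Gamma|)}$ for all $n$ and all $\Gamma\le\mathcal S_n$.*

Reordering the variables replaces $\Gamma$ by a conjugate group, so the theorem covers every variable order.

*Remark 4* Counting leaders does not suffice to prove Theorem 3. The set $\{x: x_1=1\}\cup\{0\}$ contains more than half of the binary vectors, but its convex hull has volume $1/n$. Moreover, the theorem fails for arbitrary systems of representatives. For $\mathcal S_3$, the representatives $000,100,011,111$ lie in a plane.

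## 3 A dimension-free lower bound

In this section, we prove Theorem 3. First, we replace $\mathcal L$ by a down-set, i.e., a family closed under taking subsets. Second, we show that the volume spanned by a dense down-set is governed by a few exceptional coordinates. Finally, we use the group structure to bound the loss in these coordinates. The losses form a harmonic series.

Throughout this section, let
$$\ell:=\max\{2^{10},\lceil\log_2|\Gamma|\rceil\}.$$
A *$p$-random* set contains each element independently with probability $p$, and $\mu_p$ denotes its distribution. Since $\mu_p$ is constant on orbits,
$$
\mu_p(\mathcal L)\ge 2^{-\ell}\qquad\text{for all }p\in(0,1). \tag{2}
$$
For a down-set $D$, the value $\mu_p(D)$ is non-increasing in $p$.

### 3.1 Compression

For $A\subseteq\{0,1\}^n$, let $C_i(A)$ be obtained by lowering the $i$-th entry of each $x\in A$ to $0$, unless the resulting vector already belongs to $A$. This is the usual down-compression, see Frankl [7]. Define $A^\downarrow:=C_1(C_2(\cdots C_n(A)\cdots))$.

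A vector $w$ with $w_i=0$ lies in $C_i(A)$ if and only if *some* choice of its $i$-th entry gives an element of $A$. If $w_i=1$, then *both* choices have to do so. This yields the following description, cf. [2, 6]. Two players choose $x_1,\dots,x_n$ in this order. The opponent chooses the entries indexed by $w$, and we choose all others. Then $w\in A^\downarrow$ if and only if we can enforce $x\in A$. In particular, $A^\downarrow$ is a down-set, and $A\subseteq B$ implies $A^\downarrow\subseteq B^\downarrow$.

**Lemma 5** *Let $A\subseteq\{0,1\}^n$.*

*(a) We have $\operatorname{vol}\operatorname{conv}A^\downarrow\le\operatorname{vol}\operatorname{conv}A$.*

*(b) Let $A$ be closed under lowering entries outside $J\subseteq[n]$, and let $\nu$ be a product measure whose factors in $J$ are uniform. Then $\nu(A^\downarrow)=\nu(A)$.*

*Proof* (a) We use Blaschke's shaking, see [4]. Translate every chord of $\operatorname{conv}A$ in direction $i$ so that it starts in the hyperplane $y_i=0$. This preserves the volume. The resulting set is convex because the chord length is concave, and it contains $C_i(A)$. Apply this observation for $i=n,\dots,1$.

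(b) For $i\in J$, the operator $C_i$ preserves both the measure and the closure property. For $i\notin J$, it does not change a set with this property. □

### 3.2 Volumes of down-sets

In this subsection, $D$ is a down-set with $\mu_{1/2+\delta}(D)\ge e^{-\ell}$ for some $\delta\in(0,\frac12)$, and $\theta:=\delta/(256\ell)$.

In high dimension, a typical point of the cube has many entries close to $1$. If a vertex is to receive appreciable weight in a convex combination for this point, it has to contain all these positions. This motivates the following notion.

**Definition 6** A coordinate $j$ is *$\eta$-flexible* in $D$ if an $\eta$-random set $N$ satisfies $N\cup\{j\}\in D$ with probability at least $\frac12$.

All but $O(\ell)$ coordinates can be treated simultaneously.

**Lemma 7** *There is $Z\subseteq[n]$ with $|Z|\le16\ell$ such that a $\theta$-random set $N$ has the following property with probability at least $\frac12$:*
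$$
\text{some } f\in\operatorname{conv}D \text{ satisfies } f_i=1 \text{ for } i\in N \text{ and } f_i\ge\tfrac18 \text{ for } i\notin Z. \tag{3}
$$

*Proof* We use an energy increment argument. Let $D_N:=\{x: x\cup N\in D\}\subseteq D$ and $Q_N:=\operatorname{conv}D_N$. These sets shrink as $N$ grows. Let $\varphi(N)$ be the squared Euclidean distance of $Q_N$ from the center $o$ of the cube, with $\varphi(N)=\infty$ if $Q_N=\varnothing$.

The binary entropy function satisfies $H(t)\le\ln2-2(t-\frac12)^2$. Applying subadditivity of entropy to the uniform distribution on $D_N$, whose mean lies in $Q_N$, we obtain
$$
2\varphi(N)\le-\ln\mu_{1/2}(D_N).
$$
Let $k:=256\ell$, let $N_1,\dots,N_k$ be independent $\theta$-random sets, and put $U_i:=N_1\cup\dots\cup N_i$. The union of $U_k$ with an independent $\frac12$-random set is $p$-random for some $p\le\frac12+\delta$. Hence $\mathbb E\,\mu_{1/2}(D_{U_k})\ge e^{-\ell}$. It follows that $\mu_{1/2}(D_{U_k})\ge e^{-\ell}/2$ with probability at least $e^{-\ell}/2$, and so
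$$
\mathbb P[\varphi(U_k)\le\ell]\ge e^{-\ell}/2. \tag{4}
$$

*Claim* There is a point $z$ with $\|z-o\|^2\le\ell$ such that a $\theta$-random set $N$ satisfies $\operatorname{dist}(z,Q_N)\le\frac18$ with probability at least $\frac12$.

*Proof (of claim)* Suppose not. Call step $i$ successful if $\varphi(U_{i-1})>\ell$ or $\varphi(U_i)\ge\varphi(U_{i-1})+\frac1{64}$. Condition on $N_1,\dots,N_{i-1}$ with $\varphi(U_{i-1})\le\ell$, and let $z$ be the point of $Q_{U_{i-1}}$ nearest to $o$. With probability at least $\frac12$, we have $\operatorname{dist}(z,Q_{N_i})>\frac18$. In this case, every $z'\in Q_{U_i}\subseteq Q_{U_{i-1}}\cap Q_{N_i}$ satisfies
$$
\|z'-o\|^2\ge\|z-o\|^2+\|z'-z\|^2\ge\varphi(U_{i-1})+\tfrac1{64}.
$$
Thus each step is successful with conditional probability at least $\frac12$. If $\varphi(U_k)\le\ell$, at most $64\ell=k/4$ steps are successful. By comparison with a binomial distribution and Hoeffding's inequality, this has probability at most $e^{-k/8}=e^{-32\ell}$, contradicting (4). ◻

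Take $z$ from the claim and let $Z:=\{j:z_j<\frac14\}$. Then $|Z|\le16\ell$. A point of $Q_N$ within distance $\frac18$ of $z$ is at least $\frac18$ outside $Z$. Raising its entries in $N$ to $1$ keeps it in $Q_N\subseteq\operatorname{conv}D$. □

**Proposition 8** *Let $Z$ be as in Lemma 7 and $d:=\lceil\log_2(16/\theta)\rceil$. If every $j\in Z$ is $\theta_j$-flexible in $D$, where $0<\theta_j\le\theta$, then*
$$
\operatorname{vol}\operatorname{conv}D\ \ge\ \frac12\,e^{-\ell d}\prod_{j\in Z}\frac{\theta_j}{64\ell}.
$$

*Proof* Choose $\xi\in[0,1]^n$ and $X^1,X^2,\ldots\in\{0,1\}^n$ independently and uniformly. Let $N:=\{i:\xi_i>1-\theta\}$ and $N_j:=\{i:\xi_i>1-\theta_j\}$ for $j\in Z$. The point $y$ given by
$$
y_i:=\xi_i\quad(i\in N),\qquad y_i:=(1-\theta)\sum_{t\ge1}2^{-t}X^t_i\quad(i\notin N)
$$
is uniformly distributed in the cube. Consider the following events:

- $X^t\cup N\in D$ for $t\in[d]$, each of probability at least $e^{-\ell}$;
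- $N_j\cup\{j\}\in D$ for $j\in Z$, each of probability at least $\frac12$;
- property (3), of probability at least $\frac12$.

All of them are decreasing in $(\xi,X^1,\dots,X^d)$. By Harris' inequality [9], decreasing events in a product space are positively correlated. So they occur together with probability at least $\alpha:=e^{-\ell d}2^{-|Z|-1}$.

Assume that they occur. Let $\lambda_j:=\theta_j/(32\ell)$ for $j\in Z$, and define
$$
v:=(1-\theta)\sum_{t=1}^d2^{-t}\,(X^t\cup N)+\sum_{j\in Z}\lambda_j\,(N_j\cup\{j\})+\lambda_0f,
$$
where $\lambda_0$ makes the coefficients sum to $1$. Since $\sum_{j\in Z}\lambda_j\le\theta/2$, we have $\lambda_0\ge\theta/2$. Hence $v\in\operatorname{conv}D$, and $v_j\ge\lambda_j$ for $j\in Z$.

Now let $i\notin Z$. If $i\notin N$, then $v_i\ge y_i-2^{-d}+\theta/16\ge y_i$. If $i\in N$, then $i\notin N_j$ implies $\theta_j\le1-y_i$, and therefore
$$
1-v_i\le\sum_{j\in Z:\ i\notin N_j}\lambda_j\le\tfrac12(1-y_i).
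$$
Again $v_i\ge y_i$.

The polytope $\operatorname{conv}D$ is down-closed in $\mathbb R^n_{\ge0}$. Thus it contains the box $\prod_{j\in Z}[0,\lambda_j]\times\{y|_{[n]\setminus Z}\}$. This holds for a set of points $y|_{[n]\setminus Z}$ of measure at least $\alpha$, and the assertion follows from Fubini's theorem. □

### 3.3 Stable leaders

We want to apply Proposition 8 to $D=\mathcal L^\downarrow$. To this end, we show that lexicographic comparisons are almost always decided on a small set of positions.

For a positive integer $W$, let $M_W(\gamma)$ consist of the $W$ smallest points moved by $\gamma$, or of all moved points if there are fewer. Put $J_W:=\bigcup_{\gamma\in\Gamma}M_W(\gamma)$.

**Lemma 9** *We have $|J_W|\le W\log_2|\Gamma|$.*

*Proof* For $k=1,2,\dots$, let $t_k$ be the largest point of $J_W$ outside $M_W(\gamma_1)\cup\dots\cup M_W(\gamma_{k-1})$, and choose $\gamma_k\in\Gamma$ with $t_k\in M_W(\gamma_k)$. For $i<k$, we have $t_k<t_i$, and $M_W(\gamma_i)$ contains every point below $t_i$ that $\gamma_i$ moves. Hence $\gamma_1,\dots,\gamma_{k-1}$ fix $t_k$, while $\gamma_k$ does not. The order of $\langle\gamma_1,\dots,\gamma_k\rangle$ therefore at least doubles in each step. So $J_W$ is covered after at most $\log_2|\Gamma|$ steps. □

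Let $\mathcal L_W$ be the set of binary vectors $x$ such that, for every $\gamma\in\Gamma$,

- $x|_{M_W(\gamma)}\succ(x\circ\gamma)|_{M_W(\gamma)}$, or
- $\gamma$ moves at most $W$ points and $x=x\circ\gamma$.

**Lemma 10** *The set $\mathcal L_W$ is contained in $\mathcal L$ and is closed under lowering entries outside $J_W$. If $T\ge\ell$ is an integer, $W=T^3$, and $p\in[\frac1T,1-\frac1T]$, then $\mu_p(\mathcal L\setminus\mathcal L_W)\le e^{-T}/2$.*

*Proof* The vectors $x$ and $x\circ\gamma$ agree on the fixed points of $\gamma$, which gives the inclusion. Lowering entries outside $J_W$ does not change $x|_{M_W(\gamma)}$ and can only lower $x\circ\gamma$. This preserves the first alternative. It preserves the second one because then all moved points lie in $J_W$.

For $x\in\mathcal L\setminus\mathcal L_W$, some $\gamma$ moves more than $W$ points and satisfies $x_i=x_{\gamma(i)}$ for all $i\in M_W(\gamma)$. Each of these $W$ equations shares variables with at most two others. So at least $W/3$ of them are independent, and each holds with probability $1-2p(1-p)\le1-\frac1T$. The union bound over $\gamma$ gives $2^\ell e^{-T^2/3}\le e^{-T}/2$. □

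**Corollary 11** *For $\delta=\ell^{-5}$, we have $\mu_{1/2+\delta}(\mathcal L^\downarrow)\ge e^{-\ell}$.*

*Proof* Let $p=\frac12+\delta$ and $W=\ell^3$. By (2) and Lemma 10, $\mu_p(\mathcal L_W)\ge2^{-\ell-1}$. Let $\nu$ arise from $\mu_p$ by making the factors in $J_W$ uniform. Since $|J_W|\le\ell^4$, the two measures differ pointwise by a factor of at most $2$. By Lemma 5(b),
$$
\mu_p(\mathcal L^\downarrow)\ge\tfrac12\nu(\mathcal L_W^\downarrow)=\tfrac12\nu(\mathcal L_W)\ge2^{-\ell-3}\ge e^{-\ell}.\qquad□
$$

**Definition 12** Let $T\ge\ell$ be an integer and $Y\subseteq[n]$ with $|Y|\le T$. Put $W:=T^3$ and $J:=J_W\cup Y$, so that $|J|\le2T^4$. A leader $x$ is *$(T,Y)$-stable* if a $T^{-5}$-random set $N$ satisfies
$$
N\cap J=\varnothing\quad\text{and}\quad(x\cap J)\cup N\in\mathcal L_W
$$
with probability at least $\frac78$.

**Lemma 13** *For $p\in[\frac1T,1-\frac1T]$, the leaders that are not $(T,Y)$-stable have $\mu_p$-measure at most $e^{-T}$.*

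*Proof* For $\sigma\subseteq J$, the family $E_\sigma:=\{R\subseteq[n]\setminus J:\sigma\cup R\in\mathcal L_W\}$ is a down-set. The vectors $x\in\mathcal L_W$ with $\mu_p(E_{x\cap J})<e^{-T}/2$ have total measure at most $e^{-T}/2$. By Lemma 10, it suffices to show that all other $x\in\mathcal L_W$ are stable.

We use the argument of Bollobás and Thomason [3]. The union of $T^4$ independent $T^{-5}$-random sets is $p'$-random for some $p'\le p$. If it lies in $E:=E_{x\cap J}$, then so does each of the sets. Hence
$$
\mu_{T^{-5}}(E)\ge\mu_p(E)^{1/T^4}\ge1-(T+1)/T^4 .
$$
Moreover, a $T^{-5}$-random set meets $J$ with probability at most $2/T$. The two failure probabilities sum to less than $\frac18$. □

### 3.4 Flexible coordinates

To show that $j$ is flexible in $\mathcal L^\downarrow$, we look for two stable leaders whose first difference is at $j$. A leader of high density supplies the value $1$ for most $j$. The next lemma bounds the number of positions at which this value cannot be changed to $0$.

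Let $u\subseteq[n]$ and $\rho\in(0,1)$. Call $j\in u$ *forced* if a $\rho$-random set $R$ satisfies the following with probability at least $\frac12$:
$$
\gamma(u\cap[j])\subseteq(u\cap[j-1])\cup R\quad\text{for some }\gamma\in\Gamma. \tag{5}
$$

**Lemma 14** *If $T\ge2$ and $2e|u|\rho\le1/T$, then at most $\ell/\log_2T$ elements of $u$ are forced.*

*Proof* Let $b\ge1$ be the number of forced elements. Draw an independent $\rho$-random set $R_j$ for each of them, and let $R^*$ be the union of these sets.

We scan $u$ in increasing order and maintain a permutation $g\in\Gamma$, initially the identity. At an element that is not forced, we keep $g$. At a forced element $j$, the permutation $g$ depends only on earlier sets, so $g^{-1}(R_j)$ is $\rho$-random given the past. With conditional probability at least $\frac12$, there is $\gamma$ as in (5) for $R=g^{-1}(R_j)$. Then
$$
g\gamma(u\cap[j])\subseteq g(u\cap[j-1])\cup R_j,
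$$
and we replace $g$ by $g\gamma$.

All forced steps succeed with probability at least $2^{-b}$. In this case, consider the number of points outside $R^*$ in the image of the scanned part of $u$. It does not increase in a forced step, and it increases by at most one in any other step. So the final set $g(u)$ has at least $b$ points in $R^*$.

The set $R^*$ is $p$-random for some $p\le b\rho$. The union bound over $g\in\Gamma$ yields
$$
2^{-b}\le2^\ell\binom{|u|}{b}(b\rho)^b\le2^\ell(e|u|\rho)^b\le2^\ell(2T)^{-b}.
$$
Thus $T^b\le2^\ell$. □

**Proposition 15** *For every integer $T\ge\ell$, at most $3\ell/\log_2T$ coordinates fail to be $T^{-50}$-flexible in $\mathcal L^\downarrow$.*

*Proof* Let $Y$ be any set of at most $T$ such coordinates. Since $3\ell/\log_2T<T$, it suffices to prove $|Y|\le3\ell/\log_2T$.

Let $p:=1-T^{-2}$ and $a:=\lfloor(\ell+1)/\log_2T\rfloor+1$. A $p$-random vector has at least $a$ zeros in $Y$ with probability at most $|Y|^aT^{-2a}\le T^{-a}<2^{-\ell-1}$. By (2) and Lemma 13, there is a $(T^2,Y)$-stable leader $x$ with at most $(\ell+1)/\log_2T$ zeros in $Y$.

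Let $J\supseteq Y$ be the corresponding set from Definition 12, so that $|J|\le2T^8$. Put $u:=x\cap J$ and $\rho:=T^{-10}$. By Lemma 14, at most $\ell/\log_2T$ elements of $u$ are forced. It remains to show that every $j\in u$ that is not forced is $T^{-50}$-flexible. Fix such a $j$, and call a binary vector $y$ *$j$-maximal* if $y|_{[j]}\succeq(y\circ\gamma)|_{[j]}$ for all $\gamma\in\Gamma$.

*Claim* For a $\rho$-random $y$, both $y\setminus\{j\}$ and $y\cup\{j\}$ are $j$-maximal with probability at least $\frac38\rho^{|J|}$.

*Proof (of claim)* With probability at least $\frac78-\frac12$, a $\rho$-random set $R$ misses $J$, makes $u\cup R$ a leader, and violates (5). For such an $R$, put
$$
y^0:=(u\cap[j-1])\cup R,\qquad y^1:=y^0\cup\{j\}.
$$
The vector $y^1$ arises from the leader $u\cup R$ by lowering entries after position $j$. As in orderly generation [16], this leaves the first $j$ entries unchanged and can only lower the permuted vectors. So $y^1$ is $j$-maximal, and in the same way $y^0$ is $(j-1)$-maximal.

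If $y^0$ were not $j$-maximal, some $y^0\circ\gamma$ would agree with $y^0$ on $[j-1]$ and have entry $1$ at $j$. This implies (5), a contradiction. Finally, $R\mapsto y^0$ is injective and $\mu_\rho(y^0)\ge\rho^{|J|}\mu_\rho(R)$. ◻

Let $\pi\in\{0,1\}^{j-1}$ and $s^0,s^1\in\{0,1\}^{n-j}$ be independent and $\rho$-random, and put $x^c:=(\pi,c,s^c)$ for $c\in\{0,1\}$. Let $h(\pi)$ be the conditional probability, given $\pi$, that both $(\pi,0,s^0)$ and $(\pi,1,s^0)$ are $j$-maximal. The claim states that $\mathbb E h\ge\frac38\rho^{|J|}$.

A $j$-maximal vector and the leader of its orbit have the same first $j$ entries and the same number of ones. Each orbit has at most $2^\ell$ elements. Hence $\mathbb P[x^c\in\mathcal L\mid\pi]\ge2^{-\ell}h(\pi)$. Conditional independence and Jensen's inequality give
$$
\mathbb P[x^0,x^1\in\mathcal L]\ \ge\ 4^{-\ell}(\mathbb Eh)^2\ \ge\ \tfrac9{64}\,4^{-\ell}\,T^{-40T^8}\ \ge\ e^{-T^9},
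$$
where we used $T\ge\ell\ge2^{10}$.

The distribution of $x^c$ is $\mu_\rho$ conditioned on one entry. By Lemma 13, the probability that $x^0$ or $x^1$ is a leader but not $(T^{10},\{j\})$-stable is at most $2\rho^{-1}e^{-T^{10}}<e^{-T^9}$. So we can fix an outcome in which both are $(T^{10},\{j\})$-stable leaders.

Let $W'$ and $J'\ni j$ be the corresponding data from Definition 12. With probability at least $\frac34$, a $T^{-50}$-random set $N$ misses $J'$ and satisfies $(x^c\cap J')\cup N\in\mathcal L_{W'}$ for both $c$. For such an $N$, we win the game of Sect. 3.1 in which the opponent controls $N\cup\{j\}$. Before position $j$, we copy $x^0\cap J'$, which agrees with $x^1\cap J'$ there. Once the opponent has chosen the value $c$ at $j$, we copy $x^c\cap J'$. The result is $(x^c\cap J')\cup N'$ with $N'\subseteq N$, which is a leader by Lemma 10. Thus $N\cup\{j\}\in\mathcal L^\downarrow$. □

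*Proof of Theorem 3* We may assume $|\Gamma|\ge2$. By Corollary 11, Sect. 3.2 applies to $D=\mathcal L^\downarrow$ with $\delta=\ell^{-5}$. Thus $\theta=\ell^{-6}/256$ and $d=O(\log\ell)$.

For $j\in Z$, let $T_j$ be the least integer $T\ge\ell$ for which $j$ is $T^{-50}$-flexible. It exists by Proposition 15, applied with $T>2^{3\ell}$. More generally, if $T\ge\ell$ and $T>2^{3\ell/k}$, then fewer than $k$ coordinates fail to be $T^{-50}$-flexible. So the $k$-th largest of the numbers $T_j$ is at most $\ell\,2^{3\ell/k}$. With $\theta_j:=T_j^{-50}\le\theta$, we obtain
$$
\sum_{j\in Z}\log_2\frac1{\theta_j}\le50\sum_{k=1}^{16\ell}\Big(\log_2\ell+\frac{3\ell}{k}\Big)=O(\ell\log\ell).
$$
Lemma 5(a) and Proposition 8 now give
$$
\operatorname{vol}\mathrm S(\Gamma)\ge\operatorname{vol}\operatorname{conv}\mathcal L^\downarrow\ge2^{-O(\ell\log\ell)}
$$
with absolute constants. Since $\ell\le2^{10}\log_2|\Gamma|$, the theorem follows. □

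## 4 Examples

In this section, we show that the exponent in Theorem 3 has the right order, and we compare symretopes with their cover relaxations. Asymptotic statements refer to $n\to\infty$ and $q\to\infty$, respectively.

### 4.1 Transitive groups

**Proposition 16** *Uniformly over all transitive $\Gamma\le\mathcal S_n$,*
$$
\operatorname{vol}\mathrm{MC}(\Gamma)\le n^{-\ln\ln n+O(\ln\ln\ln n)}.
$$

*Proof* Let $K:=\lfloor\ln n/\ln\ln n\rfloor$ and $M:=\lceil n/K^2\rceil-1$. By transitivity, the image of $[K]$ under a uniformly random $\gamma\in\Gamma$ meets a given set of size $sK$ with probability at most $sK^2/n$. So we can greedily choose $\gamma_1,\dots,\gamma_M$ such that $[K],\gamma_1([K]),\dots,\gamma_M([K])$ are pairwise disjoint.

For $k\le K$, the pair $(\{k\},\gamma_r([k]))$ is forbidden for $\gamma_r$. Hence every $y\in\mathrm{MC}(\Gamma)$ satisfies
$$
1-y_k\le b_k:=\min_{r\in[M]}\sum_{i=1}^k(1-y_{\gamma_r(i)}).
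$$
The numbers $b_k$ do not depend on $y_1,\dots,y_K$. Thus $\operatorname{vol}\mathrm{MC}(\Gamma)\le\mathbb E\prod_{k\le K}\min\{1,b_k\}$, where $y$ is uniform in the cube.

Let $t_k:=(k!\,(\ln n)^3/M)^{1/k}$. For $t\in[0,1]$, a sum of $k$ independent uniform variables is at most $t$ with probability $t^k/k!$. Therefore $\min\{1,b_k\}>t_k$ has probability at most $e^{-(\ln n)^3}$. Writing $H_K:=\sum_{k\le K}1/k$, we get
$$
\operatorname{vol}\mathrm{MC}(\Gamma)\le K!\,\big((\ln n)^3/M\big)^{H_K}+Ke^{-(\ln n)^3}.
$$
The assertion follows from $K!\le n$, $\ln M=\ln n-O(\ln\ln n)$, and $H_K=\ln\ln n-O(\ln\ln\ln n)$. □

Together with Theorem 3, this determines the order of the exponent for a large class of groups.

**Corollary 17** *Fix $c\ge1$. If $\Gamma\le\mathcal S_n$ is transitive and $|\Gamma|\le n^c$, then both $\mathrm S(\Gamma)$ and $\mathrm{MC}(\Gamma)$ have volume $n^{-\Theta(\ln\ln n)}$, with constants depending only on $c$.*

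### 4.2 The cyclic group

Let $\mathcal C_n$ be generated by $(1,2,\dots,n)$. For this group, we obtain the leading constant without using a facet description.

**Theorem 18** *Both $\mathrm S(\mathcal C_n)$ and $\mathrm{MC}(\mathcal C_n)$ have volume $n^{-\ln\ln n+O(\ln\ln\ln n)}$.*

*Proof* By Proposition 16, we only need a lower bound for $\mathrm S(\mathcal C_n)$. Let $L:=\lceil3\ln n\rceil$ and $I:=\{L+1,\dots,n-1\}$. For $k\in[L]$, let $P_k$ consist of all $z\in[0,1]^I$ in which any $k$ consecutive entries sum to at most $k-1$. For $k<L$, we also require $z_{L+1}=0$. These polytopes are down-closed, and they are integral because interval matrices are totally unimodular. Define
$$
F_k:=\{x\in[0,1]^n:\ x_1=\dots=x_k=1,\ \ x_i=0\ (2k<i\le L),\ \ x|_I\in P_k,\ \ x_n=0\}.
$$
A vertex of $F_k$ starts with a run of at least $k$ ones, and all its other cyclic runs of ones are shorter than $k$. Hence it is a leader, and $F_k\subseteq\mathrm S(\mathcal C_n)$.

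For $k<L$, put $\theta_k:=n^{-1/k}/4$ and $\lambda_k:=\theta_k/L$. Let $\lambda_L:=1-\sum_{k<L}\lambda_k\ge\frac34$. The Minkowski combination $F:=\sum_k\lambda_kF_k\subseteq\mathrm S(\mathcal C_n)$ satisfies $x_1=1$ and $x_n=0$. It is the product of the down-closed polytope $P:=\sum_k\lambda_kP_k$ and a box with side lengths
$$
s_j=\sum_{j/2\le k<j}\lambda_k,\qquad j=2,\dots,L.
$$

*Claim* For large $n$, we have $\operatorname{vol}P\ge\frac13$.

*Proof (of claim)* For $y\in[0,1]^I$, let $z^k:=\{i:y_i>1-\theta_k\}$ for $k<L$, and let $z^L_i:=\min\{1,4y_i/3\}$. Then $y\le\sum_k\lambda_kz^k$. Indeed, if $y_i\le\frac34$, the last summand suffices. Otherwise, the weight missing at $i$ is the sum of $\theta_k/L$ over all $k<L$ with $\theta_k\le1-y_i$, which is at most $1-y_i$. Thus $y\in P$ if $z^k\in P_k$ for all $k$.

Now let $y$ be uniform. With probability at least $1-\sum_{k<L} n\theta_k^k\ge\frac23$, no $z^k$ with $k<L$ has $k$ consecutive ones. With probability $\frac34$, we have $y_{L+1}\le\frac34$, so that $z^k_{L+1}=0$ for all $k<L$. Finally, $z^L\in P_L$ if any $L$ consecutive entries of $y$ include two of size at most $\frac38$. This fails with probability at most $nL(5/8)^{L-1}=o(1)$. All conditions hold with probability at least $\frac5{12}-o(1)$. ◻

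Forming pyramids over $F$ with the leaders $(1,\dots,1)$ and $0$ gives
$$
\operatorname{vol}\mathrm S(\mathcal C_n)\ge\frac1{3n^2}\prod_{j=2}^Ls_j.
$$
Let $K:=\lfloor\ln n/\ln\ln n\rfloor$. For $j\le K$, we use $s_j\ge n^{-1/(j-1)}/(4L)$. For $j>K$, we use $s_j\ge jn^{-2/j}/(12L)$. This yields
$$
\begin{aligned}
\sum_{j=2}^L\ln\frac1{s_j}&\le H_K\ln n+K\ln(4L)+2\ln n\,\ln\frac LK+O(L)\\
&=\ln n\,\big(\ln\ln n+O(\ln\ln\ln n)\big).\qquad□
\end{aligned}
$$

### 4.3 Full orbitopes

Let $\Gamma_{m,q}\cong\mathcal S_q$ permute the columns of $(m\times q)$-matrices, whose entries are ordered row by row. The leaders are the binary matrices with lexicographically non-increasing columns, and $\mathrm O_{m,q}:=\mathrm S(\Gamma_{m,q})$ is the *full orbitope*. The polytope $\mathrm O_{m,2}$ is the *orbisack*. Let $\mathrm A_{m,q}\supseteq\mathrm O_{m,q}$ be the set of real matrices in which every pair of adjacent columns lies in the orbisack.

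**Theorem 19** *Uniformly for $m\ge\log_2q$, both $\mathrm O_{m,q}$ and $\mathrm A_{m,q}$ have volume*
$$
(q!)^{-\frac12\log_2q+O(\ln\ln q)}.
$$

*Proof* Let $K:=\lceil\log_2q\rceil\le m$. For the upper bound, substitute $v_{kj}:=\sum_{i\le k}2^{k-i}y_{ij}$ in the first $K$ rows. This linear map has determinant $1$. The inequalities $v_{kj}\ge v_{k,j+1}$ hold at the vertices of the orbisacks, and hence on $\mathrm A_{m,q}$. So the $k$-th row of $v$ is a sorted vector in $[0,2^k]^q$, and
$$
\operatorname{vol}\mathrm A_{m,q}\le\prod_{k=1}^K\frac{2^{kq}}{q!}=(q!)^{-\frac12\log_2q+O(1)}.
$$

For the lower bound, note that deleting the last row maps $\mathrm O_{m+1,q}$ into $\mathrm O_{m,q}$. The volume is therefore non-increasing in $m$, and we may assume $m\ge2K$. Fix a binary $(K\times q)$-matrix $B$ with strictly decreasing columns. The face $F_0$ of the cube in which the first $K$ rows equal $B$ lies in $\mathrm O_{m,q}$.

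For $k\in[K]$ and a nonempty set $U$ of at most $2^{k-1}$ columns, split $[q]$ into $|U|$ intervals that each contain one element of $U$. Define a face $F_{k,U}$ of the cube as follows.

- In rows $1,\dots,k-1$, all columns of an interval receive the same binary string. These strings strictly decrease from one interval to the next.
- In row $k$, the entries in $U$ are free. Within each interval, the entries to the left of the free entry are $1$ and those to its right are $0$.
- Rows $k+1,\dots,K$ are zero, rows $K+1,\dots,2K$ equal $B$, and all later rows are free.

Every vertex of $F_{k,U}$ has strictly decreasing columns, so $F_{k,U}\subseteq\mathrm O_{m,q}$.

For each $k$, partition $[q]$ into $r_k\le2^{K-k+1}$ such sets $U$. Give each of the corresponding faces weight $1/(2Kr_k)$, and give $F_0$ weight $\frac12$. The resulting Minkowski combination is a box in $\mathrm O_{m,q}$. Its sides have length $1/(2Kr_k)$ in row $k\le K$, length $\frac12$ in rows $K+1,\dots,2K$, and length $1$ elsewhere. Consequently,
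$$
\operatorname{vol}\mathrm O_{m,q}\ge(4K)^{-Kq}\,2^{-qK(K+1)/2}=(q!)^{-\frac12\log_2q-O(\ln\ln q)}.\qquad□
$$

Since $\ln\ln(q!)\sim\ln q$, Theorem 3 is tight up to the constant $\kappa$ for this family as well. Here, however, cover inequalities achieve little more than a fundamental domain, even if they are taken for all $q!$ permutations.

**Proposition 20** *For $m\ge3$, we have $27^{-q}/q!\le\operatorname{vol}\mathrm{MC}(\Gamma_{m,q})\le1/q!$.*

*Proof* The inequalities $y_{1j}\ge y_{1,j+1}$ are of type (1), which gives the upper bound. For the lower bound, consider the matrices $y\in[0,1]^{m\times q}$ whose first three rows have entries in $[\frac13,\frac23]$ and whose first row is non-increasing. They form a set of volume $27^{-q}/q!$. We show that they satisfy (1).

Let $(A,B)$ be forbidden for $\gamma$, so that $\gamma\neq\mathrm{id}$. If $A\cup B$ has at least three positions in the first three rows, then (1) holds. Assume that it has at most two.

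A row without prescribed entries can be made lexicographically greater than its permuted copy, by placing a single $1$ in the first column moved by $\gamma$. Since $(A,B)$ is forbidden, the rows above such a row cannot all be completed to non-increasing binary rows. One of the first three rows has no prescribed entry, and every row with at most one prescribed entry can be completed to a constant row. It follows that there are two prescribed entries in the first row and that they admit no non-increasing completion. Hence $(1,a)\in A$ and $(1,b)\in B$ for some $a<b$. Then (1) follows from $y_{1a}\ge y_{1b}$. □

## 5 Conclusions

We have determined, up to a constant factor in the exponent, how much volume lexicographic symmetry handling can remove for groups of a given maximum order. Relative to a fundamental domain, integrality gains at most a factor of $|\Gamma|^{O(\log\log|\Gamma|)}$ in every dimension. A gain of this order occurs for all transitive groups of polynomial order and for full orbitopes with sufficiently many rows.

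The examples also identify inequalities that are responsible for the gain. Minimal covers yield the leading term of the logarithmic volume for the cyclic group. For full orbitopes they do not, but the complete descriptions of $q-1$ orbisacks do. This need not translate into running time, and we have made no experiments. In fact, the preliminary tests reported in [10] showed no advantage of orbisack facets over covers.

The constant $\kappa$ obtained from our proof is large. Theorem 19 shows that its optimal value for large groups is at least $1/(2\ln2)$, and Theorem 18 improves this to $1$. It remains open whether cyclic groups are asymptotically extremal, i.e., whether $\operatorname{vol}\mathrm S(\Gamma)\ge|\Gamma|^{-(1+o(1))\ln\ln|\Gamma|}$ holds as $|\Gamma|\to\infty$.
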